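# Offline Policy Improvement over Several Baselines: Safety Frontiers and the Limits of Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Meta-RL asks for a policy that is almost as good as both the behavior policy and a meta-policy. MerPO (Lin et al., 2022) pursues this goal by regularizing toward both. We study which guarantees of this form are possible, and whether regularization can deliver them. Our main setting is a finite MDP with known dynamics and Gaussian reward noise, in which every state-action pair is observed.

For two baselines we find the exact finite-sample frontier. Losses $\zeta_\beta,\zeta_c\ge0$ can be guaranteed with probability $1-\delta>1/2$ if and only if $\sqrt{\zeta_\beta}+\sqrt{\zeta_c}\ge\sqrt{2z_\delta\sigma}$. Here $z_\delta$ is the normal quantile and $\sigma$ is the standard error of the estimated difference of returns. A regularizer attains this frontier. For $K$ baselines we determine the frontier up to an additive $O(\sqrt{\log K})$ in $z_\delta$.

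We then prove lower bounds for **every** regularizer that does not depend on the observed rewards. With three baselines in acute position, none attains the whole frontier as $\delta\to0$. With two baselines and guarantees in expectation, all of them lose a factor $\Omega(S)$ on some two-action contextual bandit with $S$ states and exponentially unbalanced counts. This order is tight for such bandits. With exponentially many baselines, all of them can lose a factor $\Omega(\log S)$ at any fixed confidence level.

Finally, the two-baseline frontier also holds for unknown dynamics, asymptotically and near tasks in which both baselines are optimal.

## 1 Introduction

Safe policy improvement usually concerns one baseline. If that baseline is known, the learner can return it and lose nothing. Offline Meta-RL removes this option, because a new task comes with two baselines: the behavior policy $\pi_\beta$ and a meta-policy $\pi_c$. Either one may be the better.

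Lin et al. (2022) address this problem with RAC, the within-task optimizer of MerPO. RAC maximizes an estimated return minus a weighted sum of distances to the two baselines. Their Theorem 1 has the form

$$J(\hat\pi)\ge\max\{J(\pi_c)+\xi_1,\ J(\pi_\beta)+\xi_2\}\quad\text{with high probability.}\tag{1}$$

The margins cannot be positive on every task, since a baseline may already be optimal. What can be optimized is the size of the losses $\zeta=-\xi$, which we call *slacks*. This raises the following question.

*Which slacks can be guaranteed against several baselines at once, and can a well-chosen regularizer always achieve them?*

Our answers assume known dynamics, Gaussian reward noise and at least one observation of each state-action pair, except in item (3).

(1) We find the exact set of achievable slacks for two baselines, for every MDP, every set of counts and every $\delta<1/2$ (Theorem 1). At equal slacks it improves by a factor of two on every rule that returns one of the baselines. For $K$ baselines the frontier is given by a mean absolute deviation inequality, up to an additive $O(\sqrt{\log K})$ in the normal quantile (Theorem 2).

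(2) We show that regularization is not optimal in general. It is exactly optimal for (1), but strictly suboptimal for three baselines in acute position and small $\delta$ (Theorem 3). For the expected version of (1), its worst-case price on two-action bandit tasks with $S$ states is $\Theta(S)$. For high-probability guarantees against many baselines, the price can be $\Omega(\log S)$ (Theorem 4). These bounds cover nonconvex regularizers and regularizers tuned to the instance.

(3) We extend the two-baseline frontier to unknown dynamics and i.i.d. transitions, in the local asymptotic sense, near tasks in which both baselines are optimal (Proposition 1).

## 2 Related Work

**Safe policy improvement.** Thomas et al. (2015) test a candidate and otherwise keep the baseline. Petrik et al. (2016), Laroche et al. (2019), Yu et al. (2021) and Bhardwaj et al. (2023) bound the loss against one reference policy. Satija et al. (2021) and Cho et al. (2025) protect several objectives against one baseline. Minimax theory for offline RL mostly compares the learner with an optimal policy (Xiao et al., 2021; Chen et al., 2026). We know of no earlier characterization of simultaneous high-probability slacks against several given policies.

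**Regret frontiers and fractional decisions.** Koolen (2013) and Lattimore (2015) study Pareto frontiers of online regret. Manski (2007) shows that mixing two treatments reduces worst-case regret when their difference is only known to lie in an interval. Kitagawa et al. (2022) obtain mixed rules for nonlinear functions of regret. Theorem 1 uses the same hedging effect. The proof of Theorem 2 uses a reduction to bounded noise in the spirit of Donoho (1994), and a probability-matching step as in Russo and Van Roy (2016).

**Universality of regularization.** In online linear optimization, some regularizer is always nearly optimal (Srebro et al., 2011; Gatmiry et al., 2024). Theorem 4 shows that no constant-factor analogue holds for offline improvement over given baselines. Our lower bounds use cyclic monotonicity (Rockafellar, 1966) and Gaussian smoothing of a convex potential (Abernethy et al., 2014). Combining a triangular matrix with geometric weights is an idea from operator theory; see McIntosh (1972).

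## 3 Preliminaries

Consider a finite MDP with $S$ states, discount factor $\gamma$ and known initial distribution $\mu_0$. Let $d^\pi$ be the normalized discounted occupancy measure of a stationary policy $\pi$. We normalize returns so that $J(\pi)=\sum_{s,a}d^\pi(s,a)r(s,a)$. Every convex combination of occupancy measures is the occupancy measure of a stationary policy (Puterman, 1994).

**Assumption 1.** The dynamics are known and the reward function $r\in\mathbb R^{\mathcal S\times\mathcal A}$ is unknown. Each pair $(s,a)$ is observed a fixed number $N(s,a)\ge1$ of times, with independent standard normal reward noise.

This describes tasks that share their dynamics and differ in reward, with an exact meta-model. It is in force except in Section 4.4.

Let $\hat r$ be the empirical reward and $\hat J$ the corresponding return. Define coordinatewise

$$x^\pi=d^\pi/\sqrt N,\qquad \theta=\sqrt N\,r,\qquad y=\sqrt N\,\hat r .$$

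Then $y\sim\mathcal N(\theta,I)$ is sufficient, $J(\pi)=\langle\theta,x^\pi\rangle$ and $\hat J(\pi)=\langle y,x^\pi\rangle$. Norms are Euclidean unless indicated. We write $\Phi$ for the standard normal distribution function and $z_p=\Phi^{-1}(1-p)$. Throughout, $\delta\in(0,1/2)$.

**Slacks.** Let $\pi_1,\dots,\pi_K$ be known baselines whose points $x_k=x^{\pi_k}$ are not all equal. A *rule* maps the data, possibly at random, to any stationary policy $\hat\pi$. It *attains $\zeta\in\mathbb R^K$ at level $\delta$* if

$$\Pr\Big(J(\hat\pi)\ge\max_k\{J(\pi_k)-\zeta_k\}\Big)\ge1-\delta\quad\text{for every }r.$$

It *attains $\zeta$ in expectation* if $\mathbb EJ(\hat\pi)\ge\max_k\{J(\pi_k)-\zeta_k\}$ for every $r$.

**Regularized policy optimization.** A rule is *regularized* if it always returns

$$\hat\pi\in\arg\max_\pi\ \hat J(\pi)-\Psi(\pi)\tag{2}$$

for some $\Psi\not\equiv+\infty$ with values in $\mathbb R\cup\{+\infty\}$. The function $\Psi$ may depend on the dynamics, the counts, the baselines, $\zeta$ and $\delta$. It may not depend on the observed rewards. With known dynamics and the empirical reward model, the objective analyzed by Lin et al. (2022) has this form, including its conservative penalty. So do count-based pessimism and constraints that keep $\pi$ near a baseline.

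## 4 Safety Frontiers and the Price of Regularization

### 4.1 The Behavior Policy and the Meta-Policy

Let $\sigma=\|x^{\pi_c}-x^{\pi_\beta}\|$, the standard error of $\hat J(\pi_c)-\hat J(\pi_\beta)$. Let $\pi_w$ have occupancy measure $(1-w)d^{\pi_\beta}+wd^{\pi_c}$.

**Theorem 1.** *Under Assumption 1, some rule attains $(\zeta_\beta,\zeta_c)$ at level $\delta$ if and only if both slacks are nonnegative and*

$$\sqrt{\zeta_\beta}+\sqrt{\zeta_c}\ \ge\ \sqrt{2z_\delta\,\sigma}.\tag{3}$$

*If (3) holds and both slacks are positive, they are attained by the regularized rule that returns $\pi_{\hat w}$, where*

$$\hat w=\arg\max_{0<w<1}\ \hat J(\pi_w)+\frac{\zeta_c}2\log(1-w)+\frac{\zeta_\beta}2\log w .\tag{4}$$

**Remark 1.** A rule that always returns one of the two baselines needs $\zeta_\beta+\zeta_c\ge2z_\delta\sigma$ (Appendix B). This line meets the frontier (3) only at its endpoints. At $\delta=0.05$, the best common slack is about $1.64\sigma$ for such rules and $0.82\sigma$ for (4).

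**Remark 2.** Lin et al. state that $\xi_1>0$ once the regularization weight $\lambda$ is large. No rule can ensure this, as $r\equiv0$ shows. Their argument treats $D(\hat\pi,\pi_c)$ as fixed while $\lambda$ grows, where $D$ is the maximal total variation distance. For $\alpha<1/2$, however, the triangle inequality shows that the penalty $\lambda\alpha D(\pi,\pi_\beta)+\lambda(1-\alpha)D(\pi,\pi_c)$ exceeds its value at $\pi_c$ by at least $\lambda(1-2\alpha)D(\pi,\pi_c)$. The rest of their objective is Lipschitz in $D$, so $\hat\pi=\pi_c$ for large $\lambda$.

**Practical implementation.** Rule (4) keeps the idea of interpolating two regularizers. The terms $-\log(1-w)$ and $-\log w$ are the KL divergences from the two pure choices to the coin $(1-w,w)$. In the notation of RAC, the weights are $\lambda=(\zeta_\beta+\zeta_c)/2$ and $\alpha=\zeta_c/(\zeta_\beta+\zeta_c)$. Finding $\hat w$ amounts to solving a quadratic equation and does not require $\sigma$.

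### 4.2 Any Number of Baselines

Each training task can contribute its own policy as a baseline. For a probability vector $\lambda$ on $\{1,\dots,K\}$, define

$$x_\lambda=\sum_k\lambda_kx_k,\qquad \operatorname{dev}(\lambda)=\sum_k\lambda_k\|x_k-x_\lambda\|,\qquad \kappa(\zeta)=\inf_{\lambda:\ \operatorname{dev}(\lambda)>0}\frac{\sum_k\lambda_k\zeta_k}{\operatorname{dev}(\lambda)} .$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If some rule attains $\zeta$ at level $\delta$, then $\zeta\ge0$ and $\kappa(\zeta)\ge z_\delta-z_{1/K}\ge z_\delta-\sqrt{2\log K}$.*

*(b) If $\zeta\ge0$ and $\kappa(\zeta)\ge z_\delta+4\sqrt{\log K}$, then $\zeta$ is attained at level $\delta$ by mixing the baselines, with weights found by a second-order cone program.*

**Remark 3.** Let $R$ be the radius of the smallest ball containing all $x_k$. By Cauchy–Schwarz, $\operatorname{dev}(\lambda)\le R$. Equality holds when $\lambda$ writes the center as a convex combination of points on the boundary. The optimal common slack is therefore $(z_\delta+O(\sqrt{\log K}))R$.

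### 4.3 Is Some Regularizer Always Optimal?

The rule in Theorem 2(b) is not given in the form (2). In general, no rule of that form can replace it.

**Theorem 3.** *Let Assumption 1 hold with $K=3$, and let $x_1,x_2,x_3$ form an acute triangle. There are $\zeta\in(0,\infty)^3$ and $\eta>0$ with the following property. For all small enough $\delta$, some rule attains $(z_\delta+5)\zeta$ at level $\delta$, but no regularized rule attains $(1+\eta)z_\delta\zeta$.*

Three distinct arms of a bandit satisfy the hypothesis for any counts. The proof does not quantify $\eta$. The next result gives gaps that are explicit and unbounded.

A *two-action bandit task* is an MDP in which every state is absorbing and has two actions, which are observed equally often.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) For every $S$ there are a two-action bandit task with $S$ states, a meta-policy and a number $\zeta>0$ with the following properties.*

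- *The behavior policy is uniform, and the counts are proportional to $d^{\pi_\beta}$.*
- *An explicit rule attains $(\zeta,\zeta)$ in expectation against $\pi_\beta$ and $\pi_c$.*
- *If a regularized rule attains $(\zeta_\beta,\zeta_c)$ in expectation, then $\max\{\zeta_\beta,\zeta_c\}\ge S\zeta/60$.*

*(b) Consider any two-action bandit task with $S$ states and any baselines. If some rule attains $(\zeta_k)_k$ in expectation, then a regularized rule attains $(S\zeta_k)_k$ in expectation.*

*(c) There is a universal constant $C$ such that the following holds. For every $\delta$ and integer $L\ge1$, there are a two-action bandit task with at most $C^L/\delta$ states, finitely many baselines and a number $\zeta>0$ such that an explicit rule attains the common slack $\zeta$ at level $\delta$, while no regularized rule attains a common slack below $L\zeta/512$ at level $\delta$.*

**Remark 4.** The state probabilities in (a) decay geometrically. The dataset has size $n=2^{\Theta(S)}$, so the factor is of order $\log n$. In (c), the number of baselines is exponential in $S/L$. We do not know whether the factor $\log S$ in (c) is the largest possible.

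***Why does every regularizer fail?*** The output of (2) is a subgradient of a convex function of the data. On average, therefore, the influence of the data at state $l$ on the decision at state $i$ equals the influence in the opposite direction, when both are measured in units of return. A rare state has little effect on the return. Symmetry then prevents its data from having much effect on a common state. The better rule breaks this symmetry, and lets rare states inform common states in one direction only.

### 4.4 New Tasks with Unknown Dynamics

We now drop Assumption 1. The data are $n$ i.i.d. transitions with $(s,a)\sim\mu$, where $\mu>0$. Fix a finite MDP $M_0$ in which $(r,s')$ has a finitely supported law at each pair. Let $V^*$ be its unnormalized optimal value function.

Suppose that $\pi_\beta$ and $\pi_c$ both achieve the optimal return in $M_0$, with occupancy measures $d_\beta$ and $d_c$. Suppose also that

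$$v^2:=\sum_{s,a}\frac{(d_c(s,a)-d_\beta(s,a))^2}{\mu(s,a)}\operatorname{Var}_{M_0}\big(r+\gamma V^*(s')\mid s,a\big)>0 .$$

Let $\mathcal U_n(B)$ be the set of tasks whose laws of $(r,s')$ have density $1+h/\sqrt n$ relative to those of $M_0$, with $|h|\le B$.

**Proposition 1.** *In this setting, let $\zeta_\beta,\zeta_c>0$ and consider the slacks $(\zeta_\beta,\zeta_c)/\sqrt n$.*

*(a) If $\sqrt{\zeta_\beta}+\sqrt{\zeta_c}<\sqrt{2z_\delta v}$, then for some $B$ and all large $n$, no rule attains them at level $\delta$ on all of $\mathcal U_n(B)$.*

*(b) If $\sqrt{\zeta_\beta}+\sqrt{\zeta_c}>\sqrt{2z_\delta v}$, then for every $B$ and all large $n$, they are attained at level $\delta$ on all of $\mathcal U_n(B)$. It suffices to run (4) in the empirical MDP with slightly smaller slacks.*

## 5 Conclusion

With known dynamics, Gaussian reward noise and full coverage, (3) is the best guarantee of the form (1) with fixed margins. An interpolation of two regularizers attains it. This optimality does not extend far: regularization can fail with a third baseline, and it can lose an unbounded factor in expectation or with many baselines. Two questions remain open. One is the exact frontier at fixed $\delta$ for $K\ge3$. The other is the largest possible price of regularization for high-probability guarantees.

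## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang, C.-A. Cheng. Adversarial model for offline reinforcement learning. NeurIPS, 2023.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.
- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
- B. Cho, A.-R. Pop, A. Evnine, N. Kallus. SNPL: Simultaneous policy learning and evaluation for safe multi-objective policy improvement. arXiv:2503.12760, 2025.
- D. Donoho. Statistical estimation and optimal recovery. Annals of Statistics, 1994.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. Preprint, 2024.
- T. Kitagawa, S. Lee, C. Qiu. Treatment choice with nonlinear regret. Preprint, 2022.
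- W. Koolen. The Pareto regret frontier. NeurIPS, 2013.
- R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. ICML, 2019.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- S. Lin, J. Wan, T. Xu, Y. Liang, J. Zhang. Model-based offline meta-reinforcement learning with regularization. ICLR, 2022.
- C. Manski. Minimax-regret treatment choice with missing outcome data. Journal of Econometrics, 2007.
- A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. Proceedings of the AMS, 1972.
- M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. NeurIPS, 2016.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. Pacific Journal of Mathematics, 1966.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
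- H. Satija, P. Thomas, J. Pineau, R. Laroche. Multi-objective SPIBB: Seldonian offline policy improvement with safety constraints in finite MDPs. NeurIPS, 2021.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- C. Xiao et al. On the optimality of batch policy optimization algorithms. ICML, 2021.
- T. Yu et al. COMBO: Conservative offline model-based policy optimization. NeurIPS, 2021.

## Appendix A. Preliminaries

We write $g$ for a standard normal vector and use three standard facts.

- **Neyman–Pearson.** For any event $E$ determined by $y$ and independent randomness,
$$\Pr\nolimits_{\theta'}(E)\le\Phi\big(\Phi^{-1}(\Pr\nolimits_\theta(E))+\|\theta-\theta'\|\big).\tag{5}$$
- **Gaussian isoperimetry** (Borell, 1975). If $\Pr(g\in A)\ge1/2$, then $\Pr(\operatorname{dist}(g,A)\le z)\ge\Phi(z)$ for $z\ge0$.
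- **Gaussian Poincaré inequality.** If $F$ is $b$-Lipschitz and $y\sim\mathcal N(0,\Sigma)$, then $\operatorname{Var}F(y)\le b^2\|\Sigma\|_{\rm op}$.

**Lemma 1.** *For a regularized rule, $F(y)=\max_\pi\{\langle y,x^\pi\rangle-\Psi(\pi)\}$ is convex and Lipschitz. The output $x(y)=x^{\hat\pi}$ satisfies*

$$F(y')-F(y)\ge\langle x(y),y'-y\rangle\quad\text{for all }y,y'.\tag{6}$$

*In particular, $x=\nabla F$ almost everywhere.*

*Proof.* $F$ is a maximum of affine functions with bounded slopes. For (6), evaluate the objective at $y'$ on the maximizer for $y$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Lower bound for $K$ baselines

The task $r\equiv0$ forces $\zeta\ge0$. Fix $z'>\kappa(\zeta)$ and choose $\lambda$ with $\sum_k\lambda_k\zeta_k<z'\operatorname{dev}(\lambda)$. Let $u_k$ be the unit vector along $x_k-x_\lambda$, or zero if that vector vanishes. Set

$$\bar u=\sum_k\lambda_ku_k,\qquad \theta_k=z'(u_k-\bar u).$$

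We have $\sum_k\lambda_k\theta_k=0$ and $\sum_k\lambda_k(x_k-x_\lambda)=0$. Hence every vector $x$ satisfies

$$\sum_k\lambda_k\langle\theta_k,x_k-x\rangle=\sum_k\lambda_k\langle\theta_k,x_k-x_\lambda\rangle=z'\operatorname{dev}(\lambda)>\sum_k\lambda_k\zeta_k .$$

So at least one of the events $E_k=\{\langle\theta_k,x_k-x^{\hat\pi}\rangle>\zeta_k\}$ always occurs. Under the mean $-z'\bar u$, some $E_k$ has probability at least $1/K$.

This mean is within distance $z'$ of $\theta_k$, and $\Pr_{\theta_k}(E_k)\le\delta$. By (5), $1/K\le\Phi(z'-z_\delta)$. Letting $z'\downarrow\kappa(\zeta)$ proves Theorem 2(a). ∎

### B.2 Upper bound for $K$ baselines

Let $t=2\sqrt{\log K}$. For a probability vector $w$, define

$$G_k(w)=\langle y,x_k-x_w\rangle+z_\delta\|x_k-x_w\|+t\sum_jw_j\|x_k-x_j\|-\zeta_k .$$

Each $G_k$ is convex. The triangle inequality gives $\sum_{j,k}\lambda_j\lambda_k\|x_k-x_j\|\le2\operatorname{dev}(\lambda)$, so

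$$\sum_k\lambda_kG_k(\lambda)\le(z_\delta+2t)\operatorname{dev}(\lambda)-\sum_k\lambda_k\zeta_k\le0 .$$

By the minimax theorem,

$$\min_w\max_kG_k(w)=\max_\lambda\min_w\sum_k\lambda_kG_k(w)\le0.$$

The rule takes the minimum-norm $w$ with all $G_k(w)\le0$ and returns a policy with point $x_w$.

Let $A=\{a:\langle a,x_j-x_k\rangle\le t\|x_j-x_k\|\text{ for all }j,k\}$. A union bound gives $\Pr(g\notin A)\le K^2e^{-t^2/2}/2=1/2$. By isoperimetry, $y-\theta$ is within $z_\delta$ of $A$ with probability at least $1-\delta$. On that event,

$$\langle\theta,x_k-x_w\rangle\le G_k(w)+\zeta_k\le\zeta_k\quad\text{for every }k.$$

This proves Theorem 2(b). ∎

### B.3 Two baselines

By Cauchy–Schwarz,

$$\inf_{0<w<1}\Big(\frac{\zeta_\beta}w+\frac{\zeta_c}{1-w}\Big)=\big(\sqrt{\zeta_\beta}+\sqrt{\zeta_c}\big)^2=:2\omega.\tag{7}$$

For $K=2$ we have $\operatorname{dev}(\lambda)=2\lambda_1\lambda_2\sigma$, so $\kappa(\zeta)=\omega/\sigma$. Since $z_{1/2}=0$, Theorem 2(a) shows that (3) is necessary.

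For sufficiency, let $\Delta=J(\pi_c)-J(\pi_\beta)$ and let $\hat\Delta$ be its estimate. The policy $\pi_w$ meets both requirements exactly when

$$\Delta\in I(w):=\big[-\zeta_\beta/w,\ \zeta_c/(1-w)\big].$$

The first-order condition in (4) says that $\hat\Delta$ is the midpoint of $I(\hat w)$. This interval contains $0$, and by (7) its half-length is at least $\omega$. Therefore

$$\text{failure implies}\quad \operatorname{sgn}(\Delta)\,(\Delta-\hat\Delta)>\omega.\tag{8}$$

Under (3), this event has probability at most $\Phi(-\omega/\sigma)\le\delta$.

If $\zeta_\beta=0$, then (3) gives $\zeta_c\ge2z_\delta\sigma$. It then suffices to return $\pi_c$ when $\hat\Delta>z_\delta\sigma$ and $\pi_\beta$ otherwise. The case $\zeta_c=0$ is symmetric. This proves Theorem 1. ∎

For Remark 1, take two means parallel to $x^{\pi_c}-x^{\pi_\beta}$, with $\Delta$ just below $-\zeta_\beta$ and just above $\zeta_c$. A rule that returns a baseline must distinguish them with both error probabilities at most $\delta$. By (5), this requires $(\zeta_\beta+\zeta_c)/\sigma\ge2z_\delta$.

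## Appendix C. Proof of Theorem 3

We use only means $\theta$ parallel to the plane of the triangle. For these, $\langle\theta,x_k-x\rangle$ depends only on the projection of $x$ onto the plane. We identify the plane with $\mathbb R^2$. The projected outputs lie in a compact set.

### C.1 Choice of the slacks

Let $\lambda_k(x)$ be the barycentric coordinates of $x$. Define

$$\rho_k(x)=\|x_k-x\|,\qquad f(x)=\sum_k\lambda_k(x)\rho_k(x),\qquad B(x)=\sum_k\nabla\lambda_k\,\frac{(x_k-x)^\top}{\rho_k(x)} .$$

Let $o$ and $R$ be the circumcenter and circumradius. Since the triangle is acute, $o$ is interior.

The identity $\sum_k\lambda_k\rho_k^2=R^2-\|x-o\|^2$ gives $f(x)\le\sqrt{R^2-\|x-o\|^2}$ on the triangle, with equality at $o$. So $f$ has a negative definite Hessian at $o$. It is thus concave on a disc around $o$, and bounded away from $R$ outside that disc. As $x^*\to o$, the tangent plane $\ell$ of $f$ at $x^*$ tends uniformly to $R$. Hence $\ell\ge f$ on the whole triangle when $x^*$ is close to $o$.

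The function $B_{12}-B_{21}$ is analytic inside the triangle. It is not identically zero, because its limit as $x\to x_1$ depends on the direction of approach. Also, $B(o)=I/R$. So there are points $x^*$ arbitrarily close to $o$ at which $B^*:=B(x^*)$ is invertible and not symmetric.

Fix such a point and set $\zeta_k=\ell(x_k)>0$. The inequality $\ell\ge f$ says that $\kappa(\zeta)\ge1$. Since $4\sqrt{\log3}<5$, Theorem 2(b) gives the first claim.

### C.2 Safe outputs must rotate

For $y$ in the plane, define the convex set

$$\mathcal C(y)=\{x:\ \langle y,x_k-x\rangle+\rho_k(x)\le\zeta_k\ \text{ for all }k\}.$$

It consists of the outputs that meet the slacks $\zeta$ for every $\theta$ in the plane with $\|\theta-y\|<1$.

Let $p(x)=\sum_k(\zeta_k-\rho_k(x))\nabla\lambda_k$. Its Jacobian is $B(x)$. Put $y^*=p(x^*)$. Taking $x^*$ close enough to $o$ ensures $\|y^*\|<1/2$.

The affine function $x'\mapsto\sum_k\lambda_k(x')(\zeta_k-\rho_k(x))$ has gradient $p(x)$. Comparing its values at $x_k$ and at $x$ gives

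$$x\in\mathcal C(y)\iff\langle y-p(x),x_k-x\rangle\le\ell(x)-f(x)\ \text{ for all }k .$$

Near $x^*$, the vectors $x_k-x$ positively span the plane and $\ell(x)-f(x)=O(\|x-x^*\|^2)$. So every $x\in\mathcal C(y)$ near $x^*$ satisfies

$$y-y^*=B^*(x-x^*)+O(\|x-x^*\|^2).\tag{9}$$

Thus $x^*$ is an isolated point of $\mathcal C(y^*)$, and convexity gives $\mathcal C(y^*)=\{x^*\}$. For $\|y\|\le1/2$, the sets $\mathcal C(y)$ are uniformly bounded and have a closed graph. They therefore shrink to $x^*$ as $y\to y^*$. Inverting (9), every $x\in\mathcal C(y)$ satisfies

$$x-x^*=(B^*)^{-1}(y-y^*)+O(\|y-y^*\|^2).$$

Since $(B^*)^{-1}$ is not symmetric, the field $e\mapsto(B^*)^{-1}e$ has nonzero circulation around the unit circle. Choose a fine regular polygon $e^1,\dots,e^m$ on that circle, with $e^{m+1}=e^1$, oriented so that

$$\sum_j\langle(B^*)^{-1}e^j,e^{j+1}-e^j\rangle>0.$$

Set $y^j=y^*+\tau e^j$. For small $\tau>0$,

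$$\sum_j\langle x^j,y^{j+1}-y^j\rangle>0\quad\text{whenever }x^j\in\mathcal C(y^j)\text{ for all }j,\tag{10}$$

because the sum is a positive multiple of $\tau^2$ plus $O(\tau^3)$.

### C.3 Gaussian noise

Call a tuple of projected outputs *monotone* if the sum in (10) is nonpositive. Monotone tuples form a compact set. By (10), each of them violates some constraint

$$\langle\theta,x_k-x^j\rangle\le(1+\eta)\zeta_k\quad\text{with }\|\theta-y^j\|<1\text{ and }\eta>0.\tag{11}$$

Violation is an open condition. So there is a finite list of $M$ such constraints, with a common $\eta>0$, of which every monotone tuple violates at least one. In this list, $\|\theta-y^j\|\le1-\nu$ for some $\nu>0$.

Suppose that a regularized rule attains $(1+\eta)z_\delta\zeta$ at level $\delta$. Let $x^j$ be its projected output on the observation $z_\delta y^j+g$, with the same full-dimensional $g$ for every $j$. Summing (6) around the cycle shows that this tuple is always monotone.

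On the other hand, apply the guarantee at the mean $z_\delta\theta$ and then use (5). Each listed constraint (11) fails with probability at most $\Phi(-\nu z_\delta)$. For small $\delta$ we have $M\Phi(-\nu z_\delta)<1$, a contradiction. ∎

## Appendix D. Proof of Theorem 4

Label the actions $\pm$, and let each be observed $N_s$ times in state $s$. In this appendix we use the coordinates

$$q_s=\pi(+|s)-\pi(-|s),\qquad c_s=\frac{\mu_0(s)}{\sqrt{2N_s}},\qquad \theta_s=\sqrt{N_s/2}\,\big(r(s,+)-r(s,-)\big).$$

Define $y$ in the same way from $\hat r$, and put $x_s=c_sq_s$. Then $y\sim\mathcal N(\theta,I)$. The true and estimated gains over the uniform policy are $\langle\theta,x\rangle$ and $\langle y,x\rangle$. Lemma 1 holds in these coordinates, with $|x_s|\le c_s$.

### D.1 The task and the unregularized rule

Take states $i=1,\dots,L$ with $\mu_0(i)\propto256^{-i}$ and $N_i=256^{L-i}$. Then $c_i\propto16^{-i}$, and we choose the unit of return so that $c_i=16^{-i}$.

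Let $\varepsilon=4^{-L}/12$. The behavior policy has $q=0$. The meta-policy has $q_i=\varepsilon4^i$, so its gain is $\varepsilon\sum_i4^{-i}\theta_i$. Our rule is

$$\hat q_i=\frac12\sum_{l\ge i}4^{i-l}\operatorname{sgn}(y_l)\ \in\ [-2/3,\,2/3].\tag{12}$$

**Lemma 2.** *For every $\theta\in\mathbb R^L$ there is a function $W$ of $y$ such that*

$$\sum_ic_i\theta_i\hat q_i-\varepsilon\Big|\sum_i4^{-i}\theta_i\Big|\ge W,\qquad \mathbb EW\ge-\sqrt{\pi/2}\,\varepsilon^2,\qquad\operatorname{Var}W\le1 .$$

*Proof.* Let $k_0=\sqrt{\pi/2}$ and $p_i=\mathbb E\operatorname{sgn}(y_i)=2\Phi(\theta_i)-1$. Write $\theta_i=k_0p_i+e_i$.

Bounding the normal density on $[-|\theta_i|,|\theta_i|]$ gives

$$|\theta_i|\exp(-\theta_i^2/2)\le k_0|p_i|\le|\theta_i|.$$

Comparing the Gaussian measures of a square and its inscribed disc gives $p_i^2\ge1-\exp(-\theta_i^2/2)$. Hence $e_i$ has the sign of $\theta_i$, and $|e_i|\le p_i^2|\theta_i|$.

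Let $\chi_i=\operatorname{sgn}(\theta_iy_i)$. Then $\operatorname{sgn}(\theta_i)\hat q_i\ge\chi_i/2-1/6$. Also, $\varepsilon4^{-i}\le c_i/12$. Therefore, almost surely,

$$c_ie_i\hat q_i-\varepsilon4^{-i}|e_i|\ \ge\ c_i|e_i|\,\frac{2\chi_i-1}4\ \ge\ c_iZ_i,$$

where $Z_i=\min\{|e_i|,1\}/4$ if $\chi_i=1$, and $Z_i=-3|e_i|/4$ otherwise.

We claim that $\mathbb EZ_i\ge-p_i^2/4$.

- If $|e_i|\le1$, then $\mathbb EZ_i=|e_i|(2|p_i|-1)/4$. This is negative only when $|p_i|<1/2$. In that case $|\theta_i|<1$, so $|e_i|\le p_i^2$.
- If $|e_i|>1$, then $|\theta_i|>1$. The Mills ratio bound gives $|e_i|\Phi(-|\theta_i|)\le\Phi'(1)$. So $\mathbb EZ_i\ge\Phi(1)/4-3\Phi'(1)/4>0$.

Moreover, $\mathbb EZ_i^2\le1/16+\theta_i^2\Phi(-|\theta_i|)\le1$.

Put $w_i=4^{-i}p_i$ and define

$$W=k_0\sum_ic_ip_i\hat q_i-k_0\varepsilon\Big|\sum_iw_i\Big|+\sum_ic_iZ_i .$$

The first claim of the lemma follows from the triangle inequality. The triangular form of (12) gives

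$$\mathbb E\sum_ic_ip_i\hat q_i=\frac12\sum_i\sum_{l\ge i}w_iw_l=\frac14\Big(\sum_iw_i\Big)^2+\frac14\sum_iw_i^2 .$$

Since $c_ip_i^2=w_i^2$ and $k_0>1$, we obtain

$$\mathbb EW\ge k_0\min_u\big(u^2/4-\varepsilon|u|\big)=-k_0\varepsilon^2.$$

Finally, the standard deviation of $W$ is at most $(k_0+1)\sum_ic_i<1$. ∎

### D.2 Proof of part (a)

Take $L=S$. By Lemma 2, rule (12) attains $\zeta=2\varepsilon^2$ in expectation against both baselines.

Now consider a regularized rule, and let $\bar F(\theta)=\mathbb EF(\theta+g)$. This function is smooth, with

$$\nabla\bar F(\theta)=\mathbb E\,x(\theta+g),\qquad \partial_l\partial_i\bar F(\theta)=\mathbb E[g_l\,x_i(\theta+g)].$$

So $|\partial_l\partial_i\bar F|\le c_i$. The Hessian is symmetric, and hence

$$|\partial_l\partial_i\bar F|\le\min\{c_i,c_l\}\quad\text{everywhere.}$$

Let $\vartheta_i=t4^i$ with $t>0$. Integrating the Hessian from $-\vartheta$ to $\vartheta$ gives

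$$\langle\vartheta,\nabla\bar F(\vartheta)-\nabla\bar F(-\vartheta)\rangle\le2t^2\sum_{i,l}4^{-|i-l|}\le\tfrac{10}3Lt^2 .$$

The left side is the sum of the rule's expected gains at $\vartheta$ and at $-\vartheta$. The first gain is at least $\varepsilon Lt-\zeta_c$, and the second is at least $-\zeta_\beta$. Taking $t=3\varepsilon/20$ yields

$$\zeta_\beta+\zeta_c\ge3L\varepsilon^2/40.$$

The larger slack is therefore at least $3L\zeta/160\ge L\zeta/60$. ∎

### D.3 Proof of part (b)

Let $q^k$ describe baseline $k$. Fix a state $s$. Restrict attention to rewards that vanish at all other states and satisfy $r(s,+)+r(s,-)=0$. For this family $y_s$ is sufficient. So $\bar q_s(y_s)=\mathbb E[\hat q_s\mid y_s]$ does not depend on $\theta_s$, and

$$c_s\theta_s\big(q_s^k-\mathbb E_{\theta_s}\bar q_s\big)\le\zeta_k\quad\text{for all }\theta_s\text{ and }k.\tag{13}$$

Choose $\tau_s\in[-\infty,\infty]$ so that $\operatorname{sgn}(y_s-\tau_s)$ and $\bar q_s$ have the same mean at $\theta_s=0$. By the Neyman–Pearson lemma, the mean of the former is no smaller when $\theta_s>0$ and no larger when $\theta_s<0$. So it also satisfies (13).

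Summing over $s$ shows that the rule $q_s=\operatorname{sgn}(y_s-\tau_s)$ attains $(S\zeta_k)_k$ in expectation. It is regularized, with $\Psi=\sum_sc_s\tau_sq_s$. An infinite threshold is imposed as a constraint on $q_s$. ∎

### D.4 Proof of part (c)

Let $t=\varepsilon/64$ and

$$m=\Big\lceil\max\big\{2/(\delta\varepsilon^4),\ (6/t^2)^4\big\}\Big\rceil.$$

Take $m$ equally weighted copies of the task in D.1, indexed by $j$, again in units with $c_i=16^{-i}$. There are $Lm\le C^L/\delta$ states. The baselines are the uniform policy and the $2^m$ policies $q_{ij}=\pm\varepsilon4^i$, with one sign per copy. The best baseline gains

$$\varepsilon\sum_j\Big|\sum_i4^{-i}\theta_{ij}\Big|.$$

**The unregularized rule.** Apply (12) in each copy. By Lemma 2 and Chebyshev's inequality, with probability at least $1-\delta$ the loss is at most

$$k_0m\varepsilon^2+\sqrt{m/\delta}\le2m\varepsilon^2=:\zeta .$$

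**Regularized rules.** Write $\theta_j,y_j,x_j\in\mathbb R^L$ for the blocks of copy $j$. Draw $\theta_j=V_j\vartheta$, where $\vartheta_i=t4^i$ and the $V_j$ are independent standard normals. Note that $\|\vartheta\|\le1$. The $y_j$ are then i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=I+\vartheta\vartheta^\top$, and

$$\mathbb E[\theta_j\mid y]=\vartheta\vartheta^\top\Sigma^{-1}y_j.$$

Write $\vartheta\vartheta^\top=T+\Omega$, where $\Omega_{il}=\vartheta_i\vartheta_l\operatorname{sgn}(l-i)$. The matrix $\Omega$ is antisymmetric. The matrix $T$ is lower triangular, with $|T_{il}|\le2\vartheta_i\vartheta_l$. The rule's gain is $G=G_1+G_2+G_3$, where

$$G_1=\sum_j\langle x_j,\theta_j-\mathbb E[\theta_j\mid y]\rangle,\qquad G_2=\sum_j\langle x_j,T\Sigma^{-1}y_j\rangle,\qquad G_3=\sum_j\langle x_j,\Omega\Sigma^{-1}y_j\rangle .$$

Given $y$, the $V_j$ are independent with variance at most one, and $|\langle x_j,\vartheta\rangle|\le1$. Hence $\mathbb E|G_1|\le\sqrt m$.

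The covariance of $\Sigma^{-1}y_j$ is at most $I$. Therefore

$$\mathbb E|G_2|\le m\sum_i2c_i\vartheta_i\Big(\sum_{l\le i}\vartheta_l^2\Big)^{1/2}\le3mLt^2 .$$

For $G_3$, let $A=\Omega\Sigma^{-1}$ and $h=m^{-1/4}$, and put $y_j'=e^{hA}y_j$. Since $A\Sigma+\Sigma A^\top=0$, the vectors $y'$ and $y$ have the same law. Since $\|A\|_{\rm op}\le\|\vartheta\|^2\le1$, we have $\|e^{hA}-I-hA\|_{\rm op}\le h^2$. Inequality (6) now gives

$$hG_3\le F(y')-F(y)+h^2\|x\|\,\|y\| .$$

Here $\|x\|\le\sqrt m$, so $F$ is $\sqrt m$-Lipschitz. The Poincaré inequality gives $\mathbb E|F(y')-F(y)|\le2\sqrt{2m}$. Also, $\mathbb E\|y\|\le\sqrt{2mL}$. Thus

$$\mathbb E(G_3)_+\le(2\sqrt2+\sqrt{2L})\,m^{3/4}.$$

Combining the three bounds with the choice of $m$,

$$\mathbb EG_+\le3mLt^2+6\sqrt L\,m^{3/4}\le4mLt^2 .$$

By Markov's inequality, $G\le16mLt^2$ with probability at least $3/4$. The best baseline gains $\varepsilon Lt\sum_j|V_j|$. By Chebyshev's inequality, this is at least $\varepsilon Ltm/2$ with probability at least $3/4$. So with probability at least $1/2$, the loss is at least

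$$mLt(\varepsilon/2-16t)=mL\varepsilon^2/256=L\zeta/512 .$$

The same then holds for some fixed $\theta$. Since $\delta<1/2$, the claim follows. ∎

## Appendix E. Proof of Proposition 1

Let $Y=r+\gamma V^*(s')$ and $e_M(s,a)=\mathbb E_M[Y\mid s,a]-V^*(s)$. Let $J^*$ be the optimal return of $M_0$. The flow equations for occupancy measures give

$$J(M,\pi)-J^*=\langle e_M,d_M^\pi\rangle.$$

We have $e_{M_0}\le0$. A policy is optimal in $M_0$ exactly when its occupancy measure is supported on $\{e_{M_0}=0\}$.

For $M\in\mathcal U_n(B)$, write $e_M=e_{M_0}+\theta_M/\sqrt n$, where $\theta_M$ is bounded. For $n>B^2$, the measures $d_M^\pi$ and $d_{M_0}^\pi$ have the same support. They differ by $O(n^{-1/2})$, uniformly in $\pi$. Hence

$$\sqrt n\,\big(J(M,\pi)-J^*\big)\le\langle\theta_M,d_{M_0}^\pi\rangle+O(n^{-1/2}),\tag{14}$$

with equality when $\pi$ is optimal in $M_0$.

**(a)** Let $M_t$ be the task with

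$$h=t\,\frac{d_c(s,a)-d_\beta(s,a)}{\mu(s,a)\,v^2}\,\big(Y-\mathbb E_{M_0}[Y\mid s,a]\big).$$

Then $\mathbb Eh^2=t^2/v^2$. Also, $\theta_{M_t}=t\vartheta$ for a vector $\vartheta$ with $\langle\vartheta,d_c-d_\beta\rangle=1$.

By (7), there are $t_1,t_2>0$ with $\zeta_\beta/t_1+\zeta_c/t_2<1$ and $t_1+t_2<2z_\delta v$. Let $w=\langle\vartheta,d_{M_0}^{\hat\pi}-d_\beta\rangle$. By (14), success on $M_{-t_1}$ requires $t_1w\le\zeta_\beta+o(1)$, and success on $M_{t_2}$ requires $t_2(1-w)\le\zeta_c+o(1)$. These two requirements are incompatible for large $n$.

The log-likelihood ratio of the two tasks is asymptotically normal. Its variance is $(t_1+t_2)^2/v^2$, and its means under the two tasks are plus and minus half that variance. The two failure probabilities therefore sum to at least

$$2\Phi\big(-(t_1+t_2)/(2v)\big)-o(1),$$

which exceeds $2\delta$ for large $n$.

**(b)** Choose $\eta>0$ so small that $\omega=(1-\eta)(\sqrt{\zeta_\beta}+\sqrt{\zeta_c})^2/2$ exceeds $z_\delta v$. Run (4) in the empirical MDP $\hat M$, with slacks $(1-\eta)(\zeta_\beta,\zeta_c)/\sqrt n$.

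Consider any sequence of true tasks $M\in\mathcal U_n(B)$. By Chebyshev's inequality, $\hat M\in\mathcal U_n(B')$ with probability arbitrarily close to one when $B'$ and $n$ are large. Applying (14) to $M$ and $\hat M$ gives

$$\sqrt n\,(\hat\Delta-\Delta)=\langle\theta_{\hat M}-\theta_M,\ d_c-d_\beta\rangle+o_P(1).$$

The coordinates of $\theta_{\hat M}-\theta_M$ are $\sqrt n$ times the centered sample means of $Y$ at each pair. By the central limit theorem, the right side converges in law to $\mathcal N(0,v^2)$.

In $\hat M$, the occupancy measure of the output is the $\hat w$-mixture of those of the baselines. With probability tending to one, the transitions of $\hat M$ and $M_0$ have the same supports, so the output is optimal in $M_0$. The equality case of (14) then gives

$$J(M,\hat\pi)=(1-\hat w)J(M,\pi_\beta)+\hat wJ(M,\pi_c)+o_P(n^{-1/2}).$$

The unused fraction $\eta$ of the slacks absorbs the last term. By (8), the limiting failure probability is at most $\Phi(-\omega/v)<\delta$. Since the sequence of tasks was arbitrary, this holds uniformly on $\mathcal U_n(B)$. ∎
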